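# The Exact Price of Guaranteed Feasibility in Private Convex Optimization under Partial Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of a linearly constrained convex program are often held by different agents, each of whom trusts only some of the others. A solution that is differentially private and certain to be feasible must leave slack in every constraint. In this paper, we determine how that slack depends on who trusts whom. For every trust structure, the optimal slack at a point $x$ is $(1+o(1))\frac{k}{\epsilon}\log\frac1\delta\,\|x\|_{\mathcal T}$ as $\delta\to0$. Here $k$ is the adjacency parameter and $\|x\|_{\mathcal T}$ is the largest total $x$-weight of agents whose trusted sets are pairwise disjoint. First, we give a three-round protocol that attains this slack with one release of the constraint matrix. Then we prove that no interactive protocol does better at any matrix away from the public upper bounds on the coefficients. Although the answer is an integral packing value, no integrality gap is lost. Finally, we show that approaching this value is computationally hard in general, and we apply the protocol to constrained policy synthesis.

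## I. Introduction

In resource allocation, column $j$ of a constraint $Ax\le b$ records what one unit of agent $j$'s activity consumes. The agent may want to hide this information, while the operator needs a solution that never exceeds capacity. Benvenuti, Bialy, Dennis, and Hale [1] meet both demands by adding nonnegative noise of size about
$$s=\frac k\epsilon\log\frac1\delta \tag{1}$$
to each sensitive coefficient. This tightens each constraint by about $s\|x\|_1$.

Their mechanism has a further property: it needs no curator, because each agent can perturb its own coefficients. We therefore ask how much of the tightening is the price of trusting nobody. If agents trust some neighbors, or at least one of several servers, what is the least tightening that still guarantees feasibility?

The answer is $s\|x\|_{\mathcal T}$, with leading constant one, where $\|\cdot\|_{\mathcal T}$ is a packing norm determined by the trust structure. The lower bound reflects that agents with disjoint trusted sets must each pay separately. The upper bound is less expected. The usual way to exploit trust is to *cover* the agents by groups that share their noise, and the best cover can be polynomially larger than the best packing. Our protocol uses no cover. Agents draw the negative part of their noise as rare tokens, and commonly trusted agents cancel tokens that collide.

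The contributions are as follows.

- We give a protocol that is private under any trust structure and never violates a constraint (Theorems 1 and 2).
- We prove finite-$\delta$ upper and lower bounds on the tightening (Theorems 3 and 4). They match to first order, instance by instance (Theorem 5). In particular, the mechanism of [1] is first-order optimal when no agent trusts another.
- We show that a linear relaxation loses a factor $O(\sqrt q)$ with $q$ agents, and that efficient protocols cannot improve this exponent unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 6).
- We evaluate the guarantee for constrained Markov decision processes (Section V).

### A. Related Work

Feasibility with probability one was introduced for private $b$ in [2], which also gives a lower bound for diagonal $A$. Private $A$ is treated in [1], and jointly private $A$, $b$, and costs in [3]. None of these works considers trust among data holders. Other private solvers allow violations [4]–[6] or impose chance constraints [7].

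Our privacy model follows the view-based definition of [8] and includes the trust graphs and robust trust graphs of Ghazi, Kumar, Manurangsi, and Wang [9]. That paper is the closest in its treatment of trust. It bounds the mean squared error of a private sum between a packing number and a fractional domination number, which can differ by a factor of order $\sqrt q$. We study a different quantity and make no claim about mean squared error.

Our lower bound combines three known ideas: merging each set of a packing into one party [9], the product form of transcript probabilities [8], [10], and the group privacy argument of [2]. Agents whose honest sets intersect pairwise can emulate a curator [11], and our collision check echoes [12], where a member of two such sets multiplies their shares. Bounded and one-sided noise for a single data holder is studied in [13]–[15]. To our knowledge, the token construction and the resulting characterization are new.

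### B. Notation

We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1$ for the all-ones vector. Vector inequalities are entrywise, and logarithms are natural. The Laplace density centered at $u$ is $\ell_u(z)=\frac12e^{-|z-u|}$. Probability on input $A$ is denoted by $\mathbb P_A$.

## II. Background and Problem Formulation

### A. Convex Optimization with Distributed Constraints

We study the problem
$$\text{maximize } g(x)\quad\text{s.t.}\quad Ax\le b,\quad x\in X. \tag{P}$$
The compact convex set $X\subseteq\mathbb R^n_+$, the continuous concave function $g$, and the vector $b\in\mathbb R^m$ are public. The matrix $A\in\mathbb R^{m\times n}$ is sensitive.

**Assumption 1.** The matrix $A$ ranges over a public box $\mathscr A=\prod_{i,j}[\underline a_{ij},\bar a_{ij}]$.

**Assumption 2.** A public point $x^0\in X$ satisfies $Ax^0\le b$ for all $A\in\mathscr A$.

There are $q\ge n$ agents. Agent $j\le n$ holds column $j$ of $A$, and any remaining agents are helpers without data.

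A *protocol* has a finite number of rounds. In each round, every agent may broadcast and may send a private message to every other agent. Messages are real vectors that depend measurably on the sender's input, its own randomness, and what it has received. Different agents have independent randomness. The output $\tilde x\in X$ is a measurable function of the broadcasts. Agents follow the protocol, but they may pool what they see and have unlimited computing power.

A protocol is *always feasible* if $\mathbb P_A[A\tilde x\le b]=1$ for all $A\in\mathscr A$.

### B. Differential Privacy under Partial Trust

Fix $k>0$, $\epsilon>0$, and $\delta\in(0,\frac12)$.

**Definition 1 (Adjacency).** Two matrices in $\mathscr A$ are *$j$-adjacent* if they agree outside one entry of column $j$, where they differ by at most $k$.

**Definition 2 (Trust Structure).** A *requirement* is a pair $v=(j_v,H_v)$ with $j_v\in[n]$ and $j_v\in H_v\subseteq[q]$. A *trust structure* $\mathcal T$ is a public set of requirements in which every $j\in[n]$ occurs as some $j_v$. We call $j_v$ the *owner* of $v$ and write $N=|\mathcal T|$.

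The requirement $(j,H)$ says that column $j$ must stay private even if everyone outside $H$ colludes. The *outside view* of $H$ consists of all broadcasts together with the inputs, randomness, and messages of the agents not in $H$.

**Definition 3 (Privacy; cf. [8], [9]).** A protocol is *$(\epsilon,\delta,\mathcal T)$-private* if
$$\mathbb P_A[E]\le e^\epsilon\,\mathbb P_{A'}[E]+\delta$$
for all $(j,H)\in\mathcal T$, all $j$-adjacent $A,A'$, and all events $E$ determined by the outside view of $H$.

The broadcasts of such a protocol, and hence its output, are $(\epsilon,\delta)$-differentially private in the sense of [1].

**Definition 4 (Packing Norm).** A *packing* is a set $\Pi\subseteq\mathcal T$ whose sets $H_v$ are pairwise disjoint. We define
$$\|x\|_{\mathcal T}=\max_{\Pi\text{ a packing}}\ \sum_{v\in\Pi}|x_{j_v}|,\qquad \nu=\|\mathbf 1\|_{\mathcal T}.$$

The owners in a packing are distinct, so
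$$\|x\|_\infty\le\|x\|_{\mathcal T}\le\|x\|_1\le n\|x\|_{\mathcal T}. \tag{2}$$
Some common cases follow.

| Trust assumption | Requirements | $\Vert x\Vert_{\mathcal T}$ for $x\ge0$ |
|---|---|---|
| No trust | $(j,\{j\})$ | sum of all entries |
| A curator $w$ | $(j,\{j,w\})$ | largest entry |
| One of $r\le n$ servers is honest | $(j,\{j,w\})$ for each server $w$ | sum of the $r$ largest entries |
| Some $h$ of the $n$ agents are honest | all $(j,H)$ with $H$ of size $h$ | sum of the $\lfloor n/h\rfloor$ largest entries |

The last two norms are protection functions of budgeted robust optimization [16].

**Example 1.** Given a graph $G$ on $[n]$, add one helper per edge. Give agent $j$ one requirement, whose set consists of $j$ and the edges at $j$. Packings then correspond to independent sets of $G$.

By [17], there are graphs with independence number $2$ whose cliques have size $O(\sqrt{n\log n})$. For these graphs $\nu=2$. Yet covering the requirements by pairwise intersecting families, each of which could emulate a curator, takes $\Omega(\sqrt{n/\log n})$ families, even fractionally.

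### C. Problem Statements

**Problem 1.** For an arbitrary trust structure, design a private and always feasible protocol that exploits the available trust.

**Problem 2.** Determine the least constraint tightening that any such protocol can achieve.

**Problem 3.** Determine how closely efficient protocols can approach that tightening.

## III. Private Linear Constraints under Partial Trust

This section solves Problem 1.

### A. Implementing Differential Privacy

For $B>0$, define
$$f_B=\frac{\ell_B-e^{-B}\ell_0}{1-e^{-B}}. \tag{3}$$
This function vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and integrates to one. If $Y\sim f_B$ and $u\ge0$, then
$$\mathbb E[Y]=\frac{B}{1-e^{-B}},\qquad \mathbb P[Y>B+u]=\frac{1+e^{-B}}2\,e^{-u}\le e^{-u}. \tag{4}$$

Subtracting an independent geometric number of steps of length $B$ from $Y$, with ratio $e^{-B}$, gives exactly Laplace noise. Only these downward steps endanger feasibility. Algorithm 1 represents each step by a token in one of $M$ slots, and it lets a slot count only if its tokens form a packing.

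> **Algorithm 1: Privately Solving (P) under a Trust Structure**
>
> **Inputs:** Problem (P), $\mathcal T$, $k$, $\epsilon$, an integer $M\ge1$, and $B>\log(NM)$.
>
> Set $\sigma=k/\epsilon$ and $p=Me^{-B}$. Run Steps 1–3 in parallel for all rows $i\in[m]$, with all random draws independent.
>
> 1. For each $v\in\mathcal T$, agent $j_v$ draws bits $\xi_{i,v,1},\dots,\xi_{i,v,M}\sim\mathrm{Bernoulli}(p)$ and shares them with the members of $H_v$. If $\xi_{i,v,r}=1$, then $v$ has a *token* in slot $r$.
> 2. Every agent broadcasts the slots in which it has seen tokens of two different requirements. These slots are *void* for row $i$.
> 3. Each agent $j\le n$ lets $K_{ij}$ be the number of non-void slots in which one of its requirements has a token. It draws $Y_{ij}\sim f_B$ and broadcasts
> $$\tilde a_{ij}=a_{ij}+\sigma\,(Y_{ij}-BK_{ij}).$$
>
> **Output:** a solution $\tilde x$ of
> $$\text{maximize } g(x)\quad\text{s.t.}\quad \tilde Ax+\sigma BM\|x\|_{\mathcal T}\mathbf 1\le b,\quad x\in X, \tag{DP-P}$$
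> or $\tilde x=x^0$ if (DP-P) is infeasible.

Problem (DP-P) is convex. Steps 1 and 2 do not use the data, so no agent ever sends an unperturbed coefficient. Steps 1–3 do not use $g$, $b$, or $X$, so one release of $\tilde A$ serves any number of programs.

### B. Characterizing Privacy and Feasibility

**Theorem 1 (Solution to Problem 1: Privacy).** *Algorithm 1 is $(\epsilon,\delta,\mathcal T)$-private whenever*
$$\frac{2\sinh\epsilon}{e^B-1}\,\big(NMe^{-B}\big)^M\le\delta. \tag{5}$$

*Proof.* See Appendix A. ∎

A collision may expose a token, but only in a slot that another requirement also occupies. Tokens in the remaining slots stay hidden. The parameter $\delta$ pays only for the event that every slot is occupied.

**Theorem 2 (Solution to Problem 1: Feasibility).** *Under Assumptions 1 and 2, every feasible point of (DP-P) is feasible for (P). Hence Algorithm 1 is always feasible.*

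*Proof.* See Appendix B. ∎

## IV. Solution Accuracy

This section solves Problems 2 and 3 under Assumptions 1 and 2. For $u\ge0$, let
$$V_A(u)=\max\{g(x):x\in X,\ Ax+u\|x\|_{\mathcal T}\mathbf 1\le b\},$$
with $\max\emptyset=-\infty$. The function $V_A$ is nonincreasing, and $V_A(0)$ is the value of (P).

### A. The Optimal Tightening

**Theorem 3 (Upper Bound).** *Let $\beta\in(0,1)$ and $\gamma\in(0,1]$, and set*
$$\Lambda=\log\Big(1+\frac{2\sinh\epsilon}{\delta}\Big),\quad c=\log\big(3N(1+\Lambda)\big),\quad M=\Big\lceil\frac{\gamma\Lambda}{c}\Big\rceil,\quad B=c+\frac\Lambda M.$$
*Then $B>\log(NM)$ and (5) holds. For each $A\in\mathscr A$, with probability at least $1-\beta$, Algorithm 1 achieves $g(\tilde x)\ge g(x)$ for every $x\in X$ such that*
$$Ax+\frac k\epsilon\Big[(1+\gamma)\Lambda\,\|x\|_{\mathcal T}+\Big(\frac{3c}\gamma+\log\frac{mn}\beta\Big)\|x\|_1\Big]\mathbf 1\le b. \tag{6}$$

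*Proof.* See Appendix C. ∎

The next bound holds at each matrix separately. It therefore applies even to a protocol designed with that matrix in mind.

**Theorem 4 (Lower Bound).** *Consider any $(\epsilon,\delta,\mathcal T)$-private protocol whose output is infeasible with probability at most $\eta$ on every input in $\mathscr A$. Let $t\ge1$ be an integer, and let $A\in\mathscr A$ satisfy $a_{ij}+tk\le\bar a_{ij}$ for all $i,j$. Then*
$$\mathbb P_A\big[A\tilde x+tk\|\tilde x\|_{\mathcal T}\mathbf 1\le b\big]\ \ge\ 1-2mN\delta\,\frac{e^{t\epsilon}-1}{e^\epsilon-1}-m\eta\,(2ne^{t\epsilon})^\nu. \tag{7}$$
*On this event, $g(\tilde x)\le V_A(tk)$.*

*Proof.* See Appendix D. ∎

Together these bounds give our main result.

**Theorem 5 (Solution to Problem 2).** *Fix $m$, $\mathcal T$, $\epsilon$, and $\beta\in(0,1)$. Let $L=\log(1/\delta)$ and $s=kL/\epsilon$. There is a function $\zeta(L)=O(L^{-1/2}\log L)$ such that the following hold for all sufficiently large $L$, uniformly in $k$, $g$, $b$, $X$, and $\mathscr A$.*

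1. *With suitable $M$ and $B$, Algorithm 1 is $(\epsilon,\delta,\mathcal T)$-private and always feasible, and for every $A\in\mathscr A$,*
$$\mathbb P_A\big[g(\tilde x)\ge V_A((1+\zeta)s)\big]\ge1-\beta.$$
2. *For every $(\epsilon,\delta,\mathcal T)$-private and always feasible protocol, and every $A\in\mathscr A$ with $a_{ij}+s\le\bar a_{ij}$ for all $i,j$,*
$$\mathbb P_A\big[g(\tilde x)\le V_A((1-\zeta)s)\big]\ge1-\beta.$$
*This remains true if the protocol may be infeasible with probability $\delta^\nu$.*

*Proof.* See Appendix E. ∎

For nondegenerate programs, the optimal loss has a closed form.

**Corollary 1.** *Fix an instance of (P) with $a_{ij}<\bar a_{ij}$ for all $i,j$ and with $Ax<b$ for some $x\in X$. Suppose that its solution $x^*$ and its multiplier $\lambda^*$ for $Ax\le b$ are unique. Let $\delta\to0$ and $k\to0$ so that $s\to0$. Then the least loss $g(x^*)-g(\tilde x)$ that a private and always feasible protocol can ensure with a fixed probability in $(0,1)$ is*
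$$\big(\|\lambda^*\|_1\|x^*\|_{\mathcal T}+o(1)\big)\,\frac k\epsilon\log\frac1\delta.$$

*Proof.* See Appendix E. ∎

**Remark 1.** When all entries are sensitive, the mechanism of [1] shifts each one by $\frac k\epsilon\log\big(1+n(e^\epsilon-1)/\delta\big)$, adds truncated Laplace noise of scale $k/\epsilon$, and clips at $\bar a_{ij}$. With probability $1-\beta$, it tightens each constraint by at most $(1+o(1))s\|x\|_1$. By Theorem 5, it is first-order optimal among all interactive protocols when there is no trust. Under any other structure, the optimal tightening is smaller by the factor $\|x\|_1/\|x\|_{\mathcal T}$. For the graphs of [17] in Example 1, this factor is $n/2$ at $x=\mathbf 1$.

**Remark 2.** The exponent $\nu$ in Theorem 5 is sharp. Suppose that infeasibility is allowed with probability $\delta^r$ for some $0<r<\nu$, and let each agent add plain Laplace noise of scale $k/\epsilon$. The $\ell_1$ norm of a row of noise is $k/\epsilon$ times a $\mathrm{Gamma}(n,1)$ variable. Thus a tightening of $(r+o(1))s\|x\|_\infty$ suffices, which is less than $s\|x\|_{\mathcal T}$ on positive multiples of $\mathbf 1$.

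### B. Computational Cost

Steps 1–3 of Algorithm 1 take time polynomial in $m$, $q$, $N$, and $M$. Evaluating $\|x\|_{\mathcal T}$, however, is a set packing problem. Its linear relaxation, in dual form, is
$$\|x\|_{\mathrm{LP}}=\min\Big\{\mathbf 1^Tu:\ u\in\mathbb R^q_+,\ \sum_{w\in H_v}u_w\ge|x_{j_v}|\ \text{ for all }v\in\mathcal T\Big\}.$$
With this norm, the tightened constraints in (DP-P) are linear in $(x,u)$.

**Theorem 6 (Solution to Problem 3).**

1. *We have $\|x\|_{\mathcal T}\le\|x\|_{\mathrm{LP}}\le\min\{\|x\|_1,\,2\sqrt q\,\|x\|_{\mathcal T}\}$. Theorems 1–3 remain true with $\|\cdot\|_{\mathrm{LP}}$ in place of $\|\cdot\|_{\mathcal T}$ in (DP-P) and (6).*
2. *Let $\epsilon=k=m=1$, and fix $\theta\in(0,\frac12)$ and an integer $C\ge1$. Suppose that one randomized algorithm implements a private and always feasible protocol for every $\mathcal T$, every $\delta$, and every rational linear instance of (P), in time polynomial in the input size and $L$. Suppose also that $\mathbb P_A[g(\tilde x)\ge V_A(q^{1/2-\theta}s)]\ge0.9$ for all $A$ whenever $L\ge(qN)^C$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

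*Proof.* See Appendix F. ∎

## V. Application to Policy Synthesis

Consider a discounted constrained Markov decision process [18] with private hazard values, as in [1]. Suppose that the hazard $a_j$ of state $j$ is known only to the operator of that location.

Let $X$ be the polytope of state occupancy vectors, normalized so that $\|x\|_1=1$. Let $g(x)$ be the largest reward of a policy with occupancy $x$. The safety constraint is $\sum_ja_jx_j\le b$, so this is an instance of (P). A policy is recovered from $\tilde x$ by post-processing.

Before clipping, entrywise perturbation consumes about $s$ units of the safety budget under every policy. By Theorem 5, the necessary amount is $s\|x\|_{\mathcal T}$ to first order. Thus a policy pays only for the time it spends at a set of locations whose operators have disjoint trusted sets.

The gain is visible at finite $\delta$. Take $n=100$, $\epsilon=1$, any trust structure with $N\le200$ and $\nu\le2$, and a fixed occupancy with $\|x\|_\infty\le0.05$. By (4), the expected tightening of Algorithm 1 at $x$ is at most $k\big(B/(1-e^{-B})+0.1BM\big)$.

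The table lists expected tightenings in units of $k$, computed from the formulas rather than simulated. The entrywise column uses the sharper shift $\log\big(1+(e^\epsilon-1)/(2\delta)\big)$ of [13]. Each pair $(M,B)$ satisfies (5).

| $\delta$ | Mechanism of [1] | Entrywise with [13] | Algorithm 1 | $(M,B)$ |
|---|---|---|---|---|
| $10^{-6}$ | 19.0 | 13.7 | 10.7 | $(2,\,8.9)$ |
| $10^{-9}$ | 25.9 | 20.6 | 13.3 | $(3,\,10.2)$ |
| $10^{-12}$ | 32.8 | 27.5 | 15.5 | $(4,\,11.05)$ |

## VI. Conclusion

Under any trust structure, the first-order price of guaranteed feasibility is $\frac k\epsilon\log\frac1\delta$ times a packing norm. The characterization is asymptotic in $\delta$. The $\|x\|_1$ term in (6) can dominate for large networks at moderate $\delta$, and we do not claim that it is optimal. Determining that term, and handling agents who deviate from the protocol, remain open.

## Appendix

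### A. Proof of Theorem 1

We first analyze the noise of a requirement that has $d$ slots to itself. Note that $p<1/N\le1$.

**Lemma 1.** *Let $0\le d\le M$. Let $Y\sim f_B$ and $S\sim\mathrm{Binomial}(d,p)$ be independent, and set $Z=Y-BS$. For $|u|\le\epsilon$ and every Borel set $E$,*
$$\mathbb P[Z\in E]\le e^\epsilon\,\mathbb P[Z-u\in E]+\frac{2\sinh\epsilon}{e^B-1}\,p^d.$$

*Proof.* Write $\pi_l=\mathbb P[S=l]$, with $\pi_{-1}=0$. The density of $Z$ is $h(z)=\sum_{l=0}^d\pi_lf_B(z+Bl)$. Substituting (3) and collecting Laplace densities with the same center gives $h=h_+-h_-$, where
$$h_+=\sum_{l=0}^d\frac{\pi_l-e^{-B}\pi_{l-1}}{1-e^{-B}}\,\ell_{B(1-l)},\qquad h_-=\frac{p^d}{e^B-1}\,\ell_{-Bd}.$$
For $1\le l\le d$,
$$\frac{\pi_l}{\pi_{l-1}}=\frac{d-l+1}{l}\cdot\frac p{1-p}\ge\frac pM=e^{-B}.$$
Thus $h_+$ and $h_-$ are both nonnegative combinations of Laplace densities. A shift by $u$ changes each of them by a factor in $[e^{-\epsilon},e^\epsilon]$. Therefore
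$$h(z)-e^\epsilon h(z+u)\le e^\epsilon h_-(z+u)-h_-(z)\le(e^\epsilon-e^{-\epsilon})\,h_-(z+u).$$
Integrating over $E$ proves the lemma. ∎

Fix $v=(j,H)\in\mathcal T$ and $j$-adjacent matrices $A,A'$ that differ in entry $(i,j)$. Let $R$ be the set of slots of row $i$ in which no requirement other than $v$ has a token, and let $d=|R|$. The set $R$ does not depend on the bits of $v$.

Let $W$ list all random draws of the protocol except $Y_{ij}$ and the bits $\xi_{i,v,r}$ with $r\in R$. The law of $W$ does not depend on the input, and $W$ determines $R$. Given $W$, the sum $S=\sum_{r\in R}\xi_{i,v,r}$ is $\mathrm{Binomial}(d,p)$ and is independent of $Y_{ij}\sim f_B$.

Now consider each part of the outside view of $H$.

- The inputs of the outside agents are the same under $A$ and $A'$, and their randomness is part of $W$.
- In Step 1, the bits of $v$ stay inside $H$. All other bits are part of $W$.
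- In Step 2, no slot in $R$ is reported for row $i$, since such a slot has at most one token. All other reports are determined by $W$.
- In Step 3, $W$ determines $K_{ij}-S$ and every $K_{i'j'}$ with $(i',j')\ne(i,j)$.

Hence the outside view is a function of $W$ and $a_{ij}/\sigma+Y_{ij}-BS$, and the function is the same for both inputs. We have $|a_{ij}-a'_{ij}|/\sigma\le\epsilon$. Applying Lemma 1 conditionally on $W$ and averaging gives, for every event $E$ of the outside view,
$$\mathbb P_A[E]\le e^\epsilon\,\mathbb P_{A'}[E]+\frac{2\sinh\epsilon}{e^B-1}\,\mathbb E[p^d].$$
Each slot lies in $R$ independently with probability $(1-p)^{N-1}$. Consequently
$$\mathbb E[p^d]=\big(1-(1-p)^N\big)^M\le(Np)^M=\big(NMe^{-B}\big)^M,$$
and (5) completes the proof. ∎

### B. Proof of Theorem 2

Fix a row $i$ and a non-void slot $r$. Let $\Pi_r$ be the set of requirements with a token in that slot. If distinct $u,v\in\Pi_r$ had an agent in $H_u\cap H_v$, that agent would have voided the slot. Thus $\Pi_r$ is a packing, and its owners are distinct. For $x\ge0$, it follows that
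$$\sum_jK_{ij}x_j=\sum_{r\text{ non-void}}\ \sum_{v\in\Pi_r}x_{j_v}\le M\|x\|_{\mathcal T}.$$
Since $Y_{ij}\ge0$,
$$(Ax)_i=(\tilde Ax)_i-\sigma\sum_jY_{ij}x_j+\sigma B\sum_jK_{ij}x_j\le(\tilde Ax)_i+\sigma BM\|x\|_{\mathcal T}.$$
The right side is at most $b_i$ when $x$ is feasible for (DP-P). The fallback point $x^0$ is feasible by Assumption 2. ∎

### C. Proof of Theorem 3

Since $c>1$ and $\Lambda>0$, we have $1\le M\le1+\Lambda$, and so $e^c\ge3NM$. This gives $B>\log(NM)$, $e^B-1\ge1$, and $(NMe^{-B})^M\le e^{-\Lambda}$. The left side of (5) is therefore at most $2\sinh(\epsilon)e^{-\Lambda}\le\delta$.

By (4) and a union bound, with probability at least $1-\beta$ every $Y_{ij}$ is at most $B+\log(mn/\beta)$. Because $K_{ij}\ge0$, on this event all $x\ge0$ and all $i$ satisfy
$$(\tilde Ax)_i+\sigma BM\|x\|_{\mathcal T}\le(Ax)_i+\sigma\Big[BM\|x\|_{\mathcal T}+\Big(B+\log\frac{mn}\beta\Big)\|x\|_1\Big].$$
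The choice of $M$ gives
$$BM=\Lambda+cM\le(1+\gamma)\Lambda+c,\qquad B\le c+\frac c\gamma.$$
Using $\|x\|_{\mathcal T}\le\|x\|_1$ and $2c+c/\gamma\le3c/\gamma$, we see that the bracket above is at most the bracket in (6). So every $x\in X$ that satisfies (6) is feasible for (DP-P), and $g(\tilde x)\ge g(x)$. ∎

### D. Proof of Theorem 4

Fix a row $i$. For a packing $\Pi$, form $A^\Pi$ from $A$ by adding $tk$ to entry $(i,j_v)$ for each $v\in\Pi$. These entries are distinct, so $A^\Pi\in\mathscr A$. Write $A^v=A^{\{v\}}$.

Partition the agents into the blocks $H_v$, $v\in\Pi$, and one further block containing everyone else. Let $\tau_\Pi$ consist of all broadcasts and all messages between different blocks. The point of the next lemma is that its factors do not depend on $\Pi$.

**Lemma 2.** *For each $v\in\mathcal T$, there are nonnegative measurable functions $\alpha_v,\alpha'_v$ of the broadcasts and of the messages between $H_v$ and its complement with the following property. For every packing $\Pi$, the laws of $\tau_\Pi$ under $A$ and $A^\Pi$ have densities $\prod_{v\in\Pi}\alpha_v$ and $\prod_{v\in\Pi}\alpha'_v$ with respect to a common probability measure.*

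*Proof.* Regard a set $H$ of agents with fixed inputs as one machine with randomness $\omega_H$. Its *history* consists of all broadcasts and all messages that have entered or left $H$. Its output $o_l$ in round $l$ consists of its broadcasts and outgoing messages, and is a function of $\omega_H$ and the earlier history.

Define kernels indexed by this history as follows. Let $\mu_1$ be the law of $\omega_H$. Given $\mu_l$, let $\kappa_l$ be the law of $o_l$ when $\omega_H\sim\mu_l$, and let $\mu_{l+1}$ be the corresponding conditional law of $\omega_H$ given $o_l$. We take randomness to lie in standard Borel spaces, so jointly measurable versions exist, and we fix them once. They depend only on the inputs and the history of $H$.

Conditioning a product measure on a separate function of each factor yields a product measure. By induction on $l$, for any partition of the agents into blocks, the variables $\omega_H$ are therefore independent with laws $\mu_l$, given all broadcasts and messages between blocks before round $l$. Hence the law of $\tau_\Pi$ is generated round by round by the product of the blocks' kernels $\kappa_l$.

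Let $\kappa_{v,l}$ and $\kappa'_{v,l}$ be the kernels of $H_v$ under $A$ and $A^v$, and let $\bar\kappa_{v,l}$ be their average. Using jointly measurable densities, set
$$\alpha_v=\prod_l\frac{d\kappa_{v,l}}{d\bar\kappa_{v,l}},\qquad\alpha'_v=\prod_l\frac{d\kappa'_{v,l}}{d\bar\kappa_{v,l}}.$$
The sets of $\Pi$ are disjoint and contain their owners. So for $v\in\Pi$, the block $H_v$ has the same inputs under $A^\Pi$ as under $A^v$. The further block has the same inputs under $A^\Pi$ as under $A$.

The required common measure is the law generated when each block $H_v$ uses the kernels $\bar\kappa_{v,l}$ and the further block uses its own kernels. ∎

Define the event $D_{i,v}=\{\alpha_v>2e^{t\epsilon}\alpha'_v\}$, which is determined by the outside view of $H_v$. Lemma 2 with $\Pi=\{v\}$ gives
$$\mathbb P_{A^v}[D_{i,v}]\le\tfrac12e^{-t\epsilon}\,\mathbb P_A[D_{i,v}].$$
A chain of $t$ steps between $j_v$-adjacent matrices in $\mathscr A$ joins $A$ to $A^v$. Applying Definition 3 along this chain, with $\delta_t=\delta(e^{t\epsilon}-1)/(e^\epsilon-1)$, yields
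$$\mathbb P_A[D_{i,v}]\le e^{t\epsilon}\,\mathbb P_{A^v}[D_{i,v}]+\delta_t\le\tfrac12\mathbb P_A[D_{i,v}]+\delta_t.$$
Thus $D_i=\bigcup_vD_{i,v}$ satisfies $\mathbb P_A[D_i]\le2N\delta_t$.

For a nonempty packing $\Pi$, define
$$F_{i,\Pi}=\Big\{(A\tilde x)_i+tk\sum_{v\in\Pi}\tilde x_{j_v}>b_i\Big\}.$$
On this event $\tilde x$ is infeasible for $A^\Pi$, so $\mathbb P_{A^\Pi}[F_{i,\Pi}]\le\eta$. The event $F_{i,\Pi}\setminus\bigcup_{v\in\Pi}D_{i,v}$ is determined by $\tau_\Pi$, and on it
$$\prod_{v\in\Pi}\alpha_v\le(2e^{t\epsilon})^{\nu}\prod_{v\in\Pi}\alpha'_v.$$
Lemma 2 now gives $\mathbb P_A[F_{i,\Pi}\setminus D_i]\le(2e^{t\epsilon})^\nu\eta$.

The event $F_{i,\Pi}$ depends on $\Pi$ only through its set of owners, and there are at most $n^\nu$ nonempty sets of at most $\nu$ owners. Since $\tilde x\ge0$, a union bound gives
$$\mathbb P_A\big[(A\tilde x)_i+tk\|\tilde x\|_{\mathcal T}>b_i\big]\le2N\delta_t+\eta\,(2ne^{t\epsilon})^\nu.$$
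Summing over the rows proves (7). The final claim follows because $\tilde x\in X$. ∎

### E. Proofs of Theorem 5 and Corollary 1

For part 1 of the theorem, apply Theorems 1–3 with $\gamma=L^{-1/2}$. Then $\Lambda=L+O(1)$ and $c=O(\log L)$. By (2), the bracket in (6) is at most $(L+O(\sqrt L\log L))\|x\|_{\mathcal T}$, with a constant that depends only on $m$, $\mathcal T$, $\epsilon$, and $\beta$. This defines $\zeta$, which we may take to be at least $L^{-1/2}$.

For part 2, apply Theorem 4 with $t=\lceil(L-\sqrt L)/\epsilon\rceil$ and $\eta=\delta^\nu$. For large $L$, we have $(1-\zeta)s\le tk\le s$ and $\delta e^{t\epsilon}\le e^{\epsilon-\sqrt L}$. The failure probability in (7) is then at most
$$\frac{2mN\,e^{\epsilon-\sqrt L}}{e^\epsilon-1}+m\big(2n\,e^{\epsilon-\sqrt L}\big)^\nu,$$
which is below $\beta$ for large $L$. This proves the theorem.

Since $\beta$ is arbitrary, the corollary follows once we show that
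$$V_A(0)-V_A(u)=\big(\|\lambda^*\|_1\|x^*\|_{\mathcal T}+o(1)\big)\,u\quad\text{as }u\downarrow0. \tag{8}$$
For small $u$, the strictly feasible point of (P) remains strictly feasible for the tightened problem, with slack bounded away from zero. So the Lagrangian
$$g(x)+\lambda^T\big(b-Ax-u\|x\|_{\mathcal T}\mathbf 1\big)$$
has a saddle point $(x_u,\lambda_u)\in X\times\mathbb R^m_+$, and $\lambda_u$ is bounded. Every limit point as $u\downarrow0$ is a saddle point for (P). By uniqueness, $(x_u,\lambda_u)\to(x^*,\lambda^*)$. The saddle point inequalities give
$$V_A(0)\ge g(x_u)+\lambda^{*T}(b-Ax_u)\ge V_A(u)+u\|\lambda^*\|_1\|x_u\|_{\mathcal T},$$
$$V_A(u)\ge g(x^*)+\lambda_u^T\big(b-Ax^*-u\|x^*\|_{\mathcal T}\mathbf 1\big)\ge V_A(0)-u\|\lambda_u\|_1\|x^*\|_{\mathcal T}.$$
These two bounds prove (8). ∎

### F. Proof of Theorem 6

*Part 1.* Summing the constraints on $u$ over a packing shows that $\|x\|_{\mathcal T}\le\|x\|_{\mathrm{LP}}$. Taking $u_j=|x_j|$ for $j\le n$ and $u_w=0$ for helpers shows that $\|x\|_{\mathrm{LP}}\le\|x\|_1$.

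The remaining bound is the standard greedy argument for set packing; compare [9, Thm. 7]. Start with $u_w=\|x\|_\infty/\sqrt q$ for all $w$. This costs $\sqrt q\|x\|_\infty$ and satisfies every constraint with $|H_v|\ge\sqrt q$.

Scan the other requirements in decreasing order of $|x_{j_v}|$, keeping $v$ if $H_v$ is disjoint from the sets already kept. For each kept $v$, add $|x_{j_v}|$ to $u_w$ for all $w\in H_v$. Every discarded requirement meets a kept one of at least its weight, so $u$ is now feasible. The kept requirements form a packing, so the added cost is at most $\sqrt q\|x\|_{\mathcal T}$. By (2), the total cost is at most $2\sqrt q\|x\|_{\mathcal T}$.

The proof of Theorem 1 does not involve the norm. The proof of Theorem 2 needs only that it is at least $\|\cdot\|_{\mathcal T}$, and that of Theorem 3 only that it is at most $\|\cdot\|_1$.

*Part 2.* Given a graph $G$ on $n$ vertices, build $\mathcal T$ as in Example 1. Then $N=n$, $q\le n^2$, and $\nu$ is the independence number of $G$. Let $t=(qN)^C+10n$ and $\delta=2^{-4t}$, so that $2t\le L\le3t$. Take
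$$X=\{y\mathbf 1:0\le y\le1\},\quad g(x)=x_1,\quad b=1,\quad\mathscr A=[0,t]^{1\times n},\quad x^0=0.$$
At $A=0$, we have $V_A(u)=1/(u\nu)$ for $u\ge1$.

Run the assumed protocol at $A=0$. By Theorem 4 with $\eta=0$, we have $\tilde x_1\le1/(t\nu)$ except with probability $2ne^{-t}\le0.1$. Combined with the assumed accuracy, this gives
$$\nu\le\frac1{t\tilde x_1}\le3n^{1-2\theta}\,\nu$$
with probability at least $0.8$.

For large $n$, we have thus estimated the independence number within a factor $n^{1-\theta}$ in randomized polynomial time. For every fixed $\theta>0$, such an approximation is NP-hard [19]. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎
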